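\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde g}
\newcommand{\im}{\mathrm{i}}

\title{Sharp Optimistic Regret Bounds \\ via Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic online algorithms bound their regret by the error of a gradient prediction. We determine the best leading constant in such a bound for every compact convex domain, every norm and every prediction rule $\sum_{j\le k}a_jg_{t-j}$. For bounded gradients, it is the optimal constant without predictions divided by $(1+\sum_ja_j^2)^{1/2}$. In particular, the constants $4$ and $2\sqrt{2\log n}$ in the gradient-variation bounds of Mohri and Yang can be lowered to $0.924\ldots$ and $(1+o(1))\sqrt{\log n}$, and no further. One algorithm approaches the optimum for all rules of a given order at once. Its regret is controlled by the smallest eigenvalue of the autocovariance matrix of the gradients, which can be smaller than the error of any predictor by an arbitrary factor. Finally, on rectangles, we bound the regret by the partial Fourier sums of the gradients at one frequency chosen in hindsight, at an optimal price of $\sqrt{\log T}$.
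\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning algorithms are analyzed as methods for online convex optimization, and their regret bounds serve both to compare them and to set their parameters. A data-dependent bound also identifies the feature of the data that makes learning easy. We ask whether the error of a gradient prediction is the right feature, and how small its coefficient can be.

We work in the model of \citet{Zinkevich2003}. In round $t$ the learner plays $x_t$ in a compact convex set $\cK\subset\bR^n$, pays a convex loss $f_t(x_t)$ and observes $g_t\in\partial f_t(x_t)$. Its regret is
$$\Reg_T=\max_{x\in\cK}\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big).$$
We write $g_{1:t}=\sum_{s\le t}g_s$ and set $g_t=0$ for $t\le0$. Gradients are measured in an arbitrary norm $\|\cdot\|$, while $|\cdot|$ denotes a Euclidean norm.

Adaptive methods \citep{Duchi2011,McMahan2010} have regret controlled by the sizes of the gradients. Optimistic methods \citep{Chiang2012,Rakhlin2013} replace $g_t$ in the bound by its deviation from a prediction $\tg_t$. \citet{MohriYang2015} combine the two in the AO-FTRL update
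\begin{equation}
\label{eq:aoftrl}
x_t=\argmin_{x\in\cK}\ (g_{1:t-1}+\tg_t)\cdot x+r_{0:t-1}(x),
\end{equation}
where $r_{0:t}$ is a growing regularizer. With $\tg_t=g_{t-1}$ they obtain two guarantees that hold at every time. On the rectangle $\times_i[-R_i,R_i]$ and on the simplex, respectively, they are
\begin{align}
\Reg_T&\le4\sum_{i=1}^nR_i\sqrt{\sum_{t=1}^T(g_{t,i}-g_{t-1,i})^2},\label{eq:aogd}\\
\Reg_T&\le2\sqrt{2\log n}\,\sqrt{C+\sum_{t=1}^{T-1}\|g_t-g_{t-1}\|_\infty^2},\label{eq:aoeg}
\end{align}
where $C$ depends on a bound on the gradients.

Gradient-variation bounds have since been extended in many directions \citep{Zhao2025,Zhao2026,Yu2026}, and the square-root dependence on the prediction error is known to be necessary \citep{WangBarikTan2026}. Less is known about the coefficient. When a bound $V$ on the variation is given in advance, the standard analysis yields $\sqrt{2V\log n}$ on the simplex \citep{Orabona2019}. This cannot be improved by an analysis that treats predictions as arbitrary vectors, since they could all be zero. Sharp constants are known for two experts without predictions \citep{Harvey2020} and for optimistic Hedge in self-play \citep{Tsuchiya2025}. We know of none for the gradient variation against an adversary.

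A second line of work shows that a prediction can do more than cancel part of the gradient. On unconstrained domains, \citet{Cutkosky2019} bounds the regret, up to logarithms, in terms of $\sum_t(|g_t-\tg_t|^2-|\tg_t|^2)$. \citet{Dekel2017} and \citet{Bhaskara2020} exploit hints correlated with the gradient on strongly convex domains. A related cancellation of second-order terms appears in the study of alternating regret \citep{Tao2026}. The negative term in Cutkosky's bound is also the source of our gain. The difficulty is to retain it on an arbitrary constrained domain while losing neither a constant factor nor a term that grows with $T$.

This paper finds the optimal coefficient for every linear prediction rule of finite order. For $a\in\bR^k$, let $c^\star(a)$ be the infimum of all $c\ge0$ for which some algorithm and some finite $C$ satisfy
$$\Reg_T\le c\,\sqrt{\sum_{t=1}^T\Big\|g_t-\sum_{j=1}^ka_jg_{t-j}\Big\|^2}+C$$
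for all $T$ and all losses with $\|g_t\|\le1$. The algorithm is unrestricted and need not use the rule $a$. Our main result is that, for every domain and every norm,
\begin{equation}
\label{eq:main}
c^\star(a)=\frac{c^\star(0)}{\sqrt{1+|a|^2}}.
\end{equation}
Thus the best bound for arbitrary predictions is loose for every nonzero linear rule. It loses a factor $\sqrt2$ for the last gradient, and a factor exponential in $k$ for polynomial extrapolation. Section~\ref{sec:algo} presents the algorithm, an instance of \eqref{eq:aoftrl} with a different prediction, and Section~\ref{sec:opt} establishes \eqref{eq:main}. Section~\ref{sec:apps} computes the optimal constants in \eqref{eq:aogd} and \eqref{eq:aoeg} and derives the eigenvalue bound. Section~\ref{sec:transform} gives a guarantee on rectangles with no additive term and no restriction on the memory $k$.

\section{Autocorrelation Follow-the-Regularized-Leader algorithms}
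\label{sec:ac}

\subsection{AC-FTRL algorithm}
\label{sec:algo}

The idea is simplest without constraints. If $x_t=-\eta(g_{1:t-1}+\tg_t)$, then
$$\sum_{t=1}^Tg_t\cdot x_t=-\frac\eta2|g_{1:T}|^2+\frac\eta2\sum_{t=1}^T\big(|g_t|^2-2g_t\cdot\tg_t\big).$$
For $\tg_t=g_{t-1}/2$, the last sum is $\frac12\sum_t|g_t-g_{t-1}|^2+\frac12|g_T|^2$, so only half of the variation is paid. With constraints, the Euclidean form is replaced by a Hessian that changes over time. The resulting errors scale with the gradients themselves and are not controlled by their variation. We will inflate the prediction slightly to create a negative term that absorbs them.

Let $m=k+1\ge2$. A \emph{filter} is a vector $h=(h_0,\ldots,h_k)$ with $|h|=1$. Its output, energy and autocorrelations are
$$(h*g)_t=\sum_{j=0}^kh_jg_{t-j},\qquad E_T(h)=\sum_{t=1}^T\|(h*g)_t\|^2,\qquad\rho_j(h)=\sum_{i=0}^{k-j}h_ih_{i+j}.$$
The rule $a$ corresponds to $h=(1,-a)/\sqrt{1+|a|^2}$, and its total squared error is $(1+|a|^2)E_T(h)$.

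We describe regularizers through their conjugates. An \emph{$\alpha$-stable potential} is a $C^2$ function $U(\theta,v)$ on $\bR^n\times\bR$, convex in $\theta$, such that, with $H=\nabla_\theta^2U$,
\begin{enumerate}
\item[(U1)] $\nabla_\theta U\in\cK$;
\item[(U2)] $\frac12e^\top He\le-\|e\|^2\,\partial_vU$ for all $e\in\bR^n$;
\item[(U3)] $H(\theta',v')\preceq\exp\big(\alpha\|\theta'-\theta\|+\alpha|v'-v|\big)H(\theta,v)$ for all pairs of points.
\end{enumerate}
By (U2), $U$ is nonincreasing in $v$. Algorithm~\ref{alg:ac}, Autocorrelation FTRL (AC-FTRL), is therefore the update \eqref{eq:aoftrl} with $r_{0:t}$ the convex conjugate of $U(\cdot,v_t)$.

\begin{algorithm}[t]
\caption{AC-FTRL}
\label{alg:ac}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eps\in(0,1]$, an $\alpha$-stable potential $U$ with $\alpha=\eps/(80m^3)$, a finite set $\cH$ of filters.
\State \textbf{Initialize:} $v_0=0$, and $\pi_1$ uniform on $\cH$.
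\For{$t=1,2,\ldots$}
\State Set $\tg_t=-(1+\eps)\sum_{j=1}^k\bE_{h\sim\pi_t}[\rho_j(h)]\,g_{t-j}$.
\State Play $x_t=\nabla_\theta U(-g_{1:t-1}-\tg_t,\,v_{t-1})$ and receive $g_t$.
\State For $h\in\cH$, set $\ell_t(h)=\min\{\|(h'*g)_t\|^2:h'\in\bR^m,\ |h'-h|\le\alpha\}$.
\State Set $v_t=v_{t-1}+(1+\eps)^2\,\bE_{h\sim\pi_t}[\ell_t(h)]$ and $\pi_{t+1}(h)\propto\pi_t(h)e^{-\alpha\ell_t(h)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[AC-FTRL]
\label{th:ac}
Assume that $\|g_t\|\le1$ for all $t$. For every $T$ and every filter $h$ within Euclidean distance $\alpha$ of $\cH$, Algorithm~\ref{alg:ac} satisfies
$$\sum_{t=1}^Tg_t\cdot x_t\le U(0,0)-U(-g_{1:T},\bar v),\qquad\bar v=(1+\eps)^3\Big(E_T(h)+\frac{\log|\cH|}{\alpha}\Big)+4m^2.$$
\end{theorem}

\begin{proof}
For the analysis, run $k$ further rounds with zero gradients. Put $\theta_t=-g_{1:t}$, $H_t=H(\theta_{t-1},v_{t-1})$ and $\|e\|_{(t)}^2=e^\top H_te$, and define
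$$\Lambda_t=\max_{\|e\|\le1}\|e\|_{(t)}^2,\qquad N_t=\sum_{j=0}^k\|g_{t-j}\|_{(t)}^2,\qquad\bar\ell_t=\bE_{\pi_t}[\ell_t].$$
We have $|\rho_j|\le1$ and $0\le\ell_t\le m$. Hence $\|\tg_t\|\le2m$ and $0\le v_t-v_{t-1}\le4m$, and (U3) gives
\begin{equation}
\label{eq:slow}
e^{-5\alpha m}H_t\preceq H_{t+1}\preceq e^{5\alpha m}H_t.
\end{equation}

We first expand $U(\cdot,v_{t-1})$ around $y_t=\theta_{t-1}-\tg_t$, where its gradient is $x_t$. The segments from $y_t$ to $\theta_t$ and to $\theta_{t-1}$ stay within distance $2m$ of $\theta_{t-1}$. On them the Hessian lies between $(1-3\alpha m)H_t$ and $(1+3\alpha m)H_t$, so
\begin{align*}
U(\theta_t,v_{t-1})&\le U(y_t,v_{t-1})+x_t\cdot(\tg_t-g_t)+\tfrac{1+3\alpha m}2\|g_t-\tg_t\|_{(t)}^2,\\
U(\theta_{t-1},v_{t-1})&\ge U(y_t,v_{t-1})+x_t\cdot\tg_t+\tfrac{1-3\alpha m}2\|\tg_t\|_{(t)}^2.
\end{align*}
By the Cauchy--Schwarz inequality, each squared seminorm is at most $4mN_t$. Subtracting, we get
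\begin{equation}
\label{eq:space}
g_t\cdot x_t+U(\theta_t,v_{t-1})-U(\theta_{t-1},v_{t-1})\le\tfrac12\big(\|g_t\|_{(t)}^2-2g_t^\top H_t\tg_t\big)+12\alpha m^2N_t.
\end{equation}
Next, (U2) and (U3) give $\partial_vU(\theta_t,v)\le-\frac12e^{-5\alpha m}\Lambda_t$ for $v\in[v_{t-1},v_t]$. Since $e^{5\alpha m}\le1+\eps$,
\begin{equation}
\label{eq:time}
U(\theta_t,v_t)-U(\theta_t,v_{t-1})\le-\tfrac{1+\eps}2\Lambda_t\bar\ell_t.
\end{equation}

We now relate the right sides of \eqref{eq:space} and \eqref{eq:time}. For a filter $u$ and a matrix $A\succeq0$, write $\|e\|_A^2=e^\top Ae$ and
$$S_t(u,A)=\sum_{j=1}^k\Big\|\sum_{i=0}^{k-j}u_{i+j}g_{t-i}\Big\|_A^2.$$
This is the energy that the filter would still emit if all gradients after round $t$ were zero. Expanding the total energy of that truncated sequence gives
$$\sum_{s\le t}\|(u*g)_s\|_A^2+S_t(u,A)=\sum_{r,s\le t}\rho_{|r-s|}(u)\,g_r^\top Ag_s,$$
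where $\rho_0=1$ and $\rho_j=0$ for $j>k$. The difference of this identity at $t$ and $t-1$ is
$$\|g_t\|_A^2+2\sum_{j=1}^k\rho_j(u)\,g_t^\top Ag_{t-j}=\|(u*g)_t\|_A^2+S_t(u,A)-S_{t-1}(u,A).$$
Take $A=H_t$ and average over $u\sim\pi_t$. By the definition of $\tg_t$,
\begin{equation}
\label{eq:key}
\begin{split}
\|g_t\|_{(t)}^2-2g_t^\top H_t\tg_t={}&(1+\eps)\,\bE_{\pi_t}\big[\|(u*g)_t\|_{(t)}^2+S_t(u,H_t)-S_{t-1}(u,H_t)\big]\\
&-\eps\|g_t\|_{(t)}^2.
\end{split}
\end{equation}

Let $u'$ attain the minimum that defines $\ell_t(u)$. Then $\|(u*g)_t\|_{(t)}$ is at most $\sqrt{N_t}$ and exceeds $\|(u'*g)_t\|_{(t)}$ by at most $\alpha\sqrt{N_t}$. Therefore
$$\|(u*g)_t\|_{(t)}^2\le\|(u'*g)_t\|_{(t)}^2+2\alpha N_t\le\Lambda_t\ell_t(u)+2\alpha N_t.$$
Define $P_t=\bE_{\pi_{t+1}}[S_t(u,H_{t+1})]$. From $\pi_{t+1}\ge e^{-\alpha m}\pi_t$ and \eqref{eq:slow}, we get $P_t\ge(1-6\alpha m)\bE_{\pi_t}[S_t(u,H_t)]$. Since $S_t(u,H_t)\le mN_t$, it follows that
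$$\bE_{\pi_t}[S_t(u,H_t)]\le P_t+6\alpha m^2N_t.$$
Insert these two bounds in \eqref{eq:key}, and add \eqref{eq:space} and \eqref{eq:time}. The terms $\Lambda_t\bar\ell_t$ cancel, which leaves
$$g_t\cdot x_t+U(\theta_t,v_t)-U(\theta_{t-1},v_{t-1})\le\tfrac{1+\eps}2(P_t-P_{t-1})+20\alpha m^2N_t-\tfrac\eps2\|g_t\|_{(t)}^2.$$

Sum this over $t\le T+k$. We have $P_0=P_{T+k}=0$. By \eqref{eq:slow} and $e^{5\alpha mk}\le2$, we also have $\sum_tN_t\le2m\sum_t\|g_t\|_{(t)}^2$. As $40\alpha m^3=\eps/2$, the right sides sum to at most zero, and
$$\sum_{t=1}^Tg_t\cdot x_t\le U(0,0)-U(\theta_T,v_{T+k}).$$

It remains to show that $v_{T+k}\le\bar v$. For $0\le z\le\alpha m$ we have $e^{-z}\le1-z/(1+\eps)$, so $\log\bE_{\pi_t}[e^{-\alpha\ell_t}]\le-\alpha\bar\ell_t/(1+\eps)$. Summing over $t$ gives, for every $u\in\cH$,
$$\sum_{t=1}^T\bar\ell_t\le(1+\eps)\Big(\sum_{t=1}^T\ell_t(u)+\frac{\log|\cH|}\alpha\Big).$$
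If $|u-h|\le\alpha$, then $\sum_{t\le T}\ell_t(u)\le E_T(h)$. The last $k$ rounds add at most $4m^2$ to $v$.
\end{proof}

For the gradient variation, the filter is $(1,-1)/\sqrt2$ and $\rho_1=-1/2$. The algorithm then uses $\tg_t=\frac{1+\eps}2g_{t-1}$, just over half of the last gradient. In general $\tg_t$ need not be a good estimate of $g_t$. Its role is to supply the off-diagonal terms of the energy. The remaining proofs for this section are in Appendices~\ref{app:opt} and~\ref{app:apps}.

\subsection{Optimality of AC-FTRL}
\label{sec:opt}

Let $\sigma(\theta)=\max_{x\in\cK}\theta\cdot x$. A \emph{dyadic martingale} is a sum $M_T=\sum_{t\le T}\xi_tw_t$, where the $\xi_t$ are independent uniform signs and $w_t\in\bR^n$ is a function of $\xi_1,\ldots,\xi_{t-1}$ with $\|w_t\|\le1$. Write $[M]_T=\sum_{t\le T}\|w_t\|^2$. Let $c_0$ be the infimum of all $c\ge0$ such that, for some finite $C_0$,
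\begin{equation}
\label{eq:mart}
\bE\,\sigma(M_T)\le c\,\bE\sqrt{[M]_T}+C_0\quad\text{for all dyadic martingales.}
\end{equation}
The next lemma shows that stability costs nothing in the leading constant. Its proof combines the Burkholder method, as developed for online learning by \citet{Foster2018}, with exponential smoothing in the style of \citet{Kalai2005}.

\begin{lemma}[Stable potentials]
\label{lem:potential}
If \eqref{eq:mart} holds, then for every $\alpha>0$ there are an $\alpha$-stable potential $U$ and a finite $C_1$ such that $U(\theta,v)\ge\sigma(\theta)-c\sqrt v-C_1$ for all $\theta$ and all $v\ge0$.
\end{lemma}

\begin{theorem}[Optimal constant]
\label{th:opt}
Fix any compact convex $\cK\subset\bR^n$, any norm and any order $k$.
\begin{enumerate}
\item For every $c>c_0$, there are an instance of AC-FTRL and a constant $C$ such that, for all $T$ and all losses with $\|g_t\|\le1$,
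$$\Reg_T\le c\,\min_{|h|=1}\sqrt{E_T(h)}+C.$$
\item Fix one filter $h$. Suppose that an algorithm, possibly randomized, has expected regret at most $c\sqrt{E_T(h)}+C$ on every sequence of linear losses with $\|g_t\|\le1$. Then $c\ge c_0$.
\end{enumerate}
Consequently, $c^\star(a)=c_0/\sqrt{1+|a|^2}$ for every $a\in\bR^k$.
\end{theorem}

Choosing the filter in hindsight thus has the same leading constant as knowing it in advance. The term $C$ depends on $\cK$, the norm, $k$ and $c$, but not on $T$.

\subsection{Applications}
\label{sec:apps}

To apply Theorem~\ref{th:opt} we need only evaluate $c_0$. The two evaluations below follow from classical martingale theory, and we claim no novelty for them.

\subsubsection{Autocorrelation Gradient Descent}

Let $\gamma=1.3069\ldots$ be the positive root of $\gamma\int_0^\gamma e^{s^2/2}ds=e^{\gamma^2/2}$. This constant is due to \citet{Davis1976}, and it also governs the anytime regret for two experts \citep{Harvey2020}. Write $V_{T,i}=\sum_{t\le T}(g_{t,i}-g_{t-1,i})^2$.

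\begin{corollary}[AC-GD]
\label{cor:gd}
Let $\cK=\times_i[-R_i,R_i]$ and assume that $|g_{t,i}|\le L_i$. For every $c>\gamma/\sqrt2=0.9241\ldots$, running AC-FTRL on each coordinate gives, for all $T$,
$$\Reg_T\le c\sum_{i=1}^nR_i\sqrt{V_{T,i}}+C\sum_{i=1}^nR_iL_i,$$
where $C$ depends only on $c$. No algorithm satisfies such a bound with $c<\gamma/\sqrt2$. On the Euclidean unit ball with the Euclidean norm, the optimal constant for the gradient variation is also $\gamma/\sqrt2$, in every dimension.
\end{corollary}

The bound \eqref{eq:aogd} has no additive term. In that form a single large gradient decides the constant, and a known potential \citep{Osekowski2005,Foster2018} gives the answer.

\begin{proposition}
\label{prop:two}
On $\times_i[-R_i,R_i]$, the least $c$ for which some algorithm guarantees $\Reg_T\le c\sum_iR_i\sqrt{V_{T,i}}$ on all sequences is $c=2$.
\end{proposition}

\subsubsection{Autocorrelation Exponentiated Gradient}

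Let $\cK$ be the simplex, $n\ge2$, and $V_T=\sum_{t\le T}\|g_t-g_{t-1}\|_\infty^2$. Denote by $\mathrm{EG}(\eta,\lambda)$ the update
$$x_{t,i}\propto\exp\big(-\eta(g_{1:t-1,i}+\lambda g_{t-1,i})\big).$$
The case $\lambda=0$ is Hedge and the case $\lambda=1$ is optimistic Hedge.

\begin{corollary}[AC-EG]
\label{cor:eg}
Assume that $\|g_t\|_\infty\le1$.
\begin{enumerate}
\item The infimum of the $c$ for which $\Reg_T\le c\sqrt{V_T}+C$ can be guaranteed at all times is $(1+o(1))\sqrt{\log n}$ as $n\to\infty$.
\item Given $V>0$, let $\eta=\min\{2\sqrt{(\log n)/V},\,1/1280\}$. Whenever $V_T\le V$, the regret of $\mathrm{EG}(\eta,\frac12+640\eta)$ is at most $\sqrt{V\log n}+O(\log n)$.
\end{enumerate}
\end{corollary}

This gain cannot come from a better analysis of optimistic Hedge.

\begin{proposition}
\label{prop:half}
Let $n$ be even, and let $\eta,V>0$. Consider the supremum of the regret of $\mathrm{EG}(\eta,\lambda)$ over linear losses of any length with $\|g_t\|_\infty\le1$ and $V_T\le V$. It is infinite if $\lambda<1/2$, and at least $\sqrt{(\frac12+\lambda)V\log n}$ if $\lambda\ge1/2$.
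\end{proposition}

Within this family, the optimal constant can therefore be approached only as $\lambda$ decreases to $1/2$, and below $1/2$ there is no variation bound at all.

\subsubsection{Higher-order predictions and the spectrum}
\label{sec:spectrum}

The error of polynomial extrapolation from $k$ gradients is the $k$th difference $\Delta^kg_t$. Its squared coefficients sum to $\binom{2k}k$. By Theorem~\ref{th:opt}, the optimal coefficient of $(\sum_t\|\Delta^kg_t\|^2)^{1/2}$ is $c_0\binom{2k}k^{-1/2}$, which is of order $c_0k^{1/4}2^{-k}$.

For the Euclidean norm, $E_T(h)=h^\top\Gamma h$, where $\Gamma_{ij}=\sum_{t\le T}g_{t-i}\cdot g_{t-j}$ for $0\le i,j\le k$. Theorem~\ref{th:opt} then reads
\begin{equation}
\label{eq:eig}
\Reg_T\le c\sqrt{\lambda_{\min}(\Gamma)}+C.
\end{equation}
An adaptive bound has $\Gamma_{00}$ under the square root. When $\Gamma$ is invertible, an optimistic bound with the best linear rule in hindsight has $1/(\Gamma^{-1})_{00}$. These quantities are ordered:
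$$\Gamma_{00}\ \ge\ 1/(\Gamma^{-1})_{00}\ \ge\ \lambda_{\min}(\Gamma).$$
Suppose that the gradients form a centered, stationary, ergodic scalar process with a spectral density. Divide by $T$, let $T\to\infty$, and then let $k\to\infty$. The three quantities tend to the arithmetic mean, the geometric mean and the essential infimum of the density \citep{Grenander1958}.

The gap is unbounded even against nonlinear predictions. Let $z_1,z_2,\ldots$ be independent and uniform on $[-1,1]$, with $z_t=0$ for $t\le0$, and let
\begin{equation}
\label{eq:example}
g_t=(z_t+z_{t-1})/2.
\end{equation}
Every prediction from the past has total expected squared error at least $T/12$. On the other hand, the filter $h_j=(-1)^j/\sqrt m$ has output $(z_t\pm z_{t-m})/(2\sqrt m)$, so $\lambda_{\min}(\Gamma)\le T/m$. This separates the guarantees. It does not assert that optimistic algorithms incur large regret on this particular sequence.

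\section{Transform-based algorithms}
\label{sec:transform}

\subsection{TR algorithm (Transform Regret)}

The additive term in Theorem~\ref{th:opt} grows with $k$ and requires bounded gradients. On rectangles, both restrictions can be removed if we accept a larger multiplier.

Let $(e_t^j)_{t\ge1}$, for $j=1,\ldots,N$, be sequences of unit vectors in a real Hilbert space, with $e_t^j$ available before round $t$. For a scalar sequence $g$, define
$$b_T(g)=\min_{j\le N}\ \max_{t\le T}\ \Big|\sum_{s=1}^tg_se_s^j\Big|.$$
Controlling a martingale by the maximum of a transform is classical \citep{Burkholder1997}. The ZigZag method of \citet{Foster2017} uses transforms by random signs, with predictions that are not confined to the comparison class. Algorithm~\ref{alg:tr} stays in $\cK$ and competes with the best of the $N$ transforms. For a nonempty index set $J$, it uses the function
\begin{equation}
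\label{eq:Phi}
\Phi(u)=|G+u|+\frac1\eta e^{-\eta|G+u|}\Big(\sum_{j\in J}\big(10-|Z^j+ue_t^j|^2\big)\Big)^{1/p},\qquad|u|\le2,
\end{equation}
where $p=2025+3\log(10N)$ and $\eta=1/(3\sqrt p)$. Proofs for this section are in Appendix~\ref{app:transform}.

\begin{algorithm}[t]
\caption{TR on $[-1,1]$}
\label{alg:tr}
\begin{algorithmic}[1]
\State \textbf{Initialize:} play $0$ until a nonzero gradient has been received.
\For{each phase, starting after the latest round $t_0$}
\State Set $\beta=4b_{t_0}(g)$, $G=0$, $J=\{1,\ldots,N\}$, and $Z^j=0$ for all $j$.
\While{$J\ne\emptyset$}
\State In round $t$, play $x_t=-\Phi'(0+)$, with $\Phi$ as in \eqref{eq:Phi}, and receive $g_t$.
\State Add $g_t/\beta$ to $G$ and $(g_t/\beta)e_t^j$ to each $Z^j$.
\State Remove from $J$ every $j$ with $|Z^j|>1$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[TR]
\label{th:tr}
Let $\cK=\times_i[-R_i,R_i]$. Run Algorithm~\ref{alg:tr} on each coordinate and multiply its plays by $R_i$. For all $T$ and all gradients,
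$$\Reg_T\le35\sqrt p\,\sum_{i=1}^nR_i\,b_T(g_{\cdot,i}).$$
\end{theorem}

\subsection{Applications}

Take $N=1$ and let $e_t\in\ell_2$ be a filter $h$ shifted to start at position $t$. If $|g_t|\le1$, then $b_T(g)^2\le E_T(h)+k^2$. The regret on $[-1,1]$ is therefore $O(\sqrt{E_T(h)}+k)$, with a universal constant. Taking $e_t=e^{\im\omega t}\in\mathbb C\cong\bR^2$ instead gives a counterpart of \eqref{eq:eig} with unlimited memory.

\begin{corollary}[TR-Fourier]
\label{cor:fourier}
For a known horizon $T\ge5$, there is an algorithm on $\times_i[-R_i,R_i]$ with
$$\Reg_T\le O\big(\sqrt{\log T}\big)\sum_{i=1}^nR_i\ \min_{\omega\in\bR}\ \max_{t\le T}\Big|\sum_{s=1}^tg_{s,i}\,e^{\im\omega s}\Big|.$$
No algorithm satisfies this bound with a factor $o(\sqrt{\log T})$, even for $n=1$.
\end{corollary}

For linear losses the comparator sees only the frequency $\omega=0$. Yet any one frequency at which the partial sums stay small is enough for small regret, and it may differ between coordinates. On the sequence \eqref{eq:example}, the partial sums at $\omega=\pi$ have modulus at most $1/2$, so the bound is $O(\sqrt{\log T})$ although the prediction error is linear in $T$.

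\section{Conclusion}

We determined the optimal leading constant in optimistic regret bounds for every linear prediction rule of finite order, on every compact convex domain. This settles how far the constants in \eqref{eq:aogd} and \eqref{eq:aoeg} can be lowered. The optimum is approached within AO-FTRL, by taking the prediction from the autocorrelations of the error filter. We did not optimize the additive terms, and we do not claim that the general potential of Lemma~\ref{lem:potential} can be computed efficiently. The optimal constants for nonlinear prediction rules remain open.

\appendix
\section*{Appendix}

We use two published results. Here $\gamma$ is as in Corollary~\ref{cor:gd}; equivalently, it is the smallest positive zero of $z\mapsto{}_1F_1(-\frac12;\frac12;\frac{z^2}2)$.
\begin{enumerate}
\item[(D)] For a standard Brownian motion $B$, the least $c$ such that $\bE|B_\tau|\le c\,\bE\sqrt\tau$ for all finite stopping times $\tau$ is $\gamma$ \citep{Davis1976}.
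\item[(W)] A Hilbert-valued martingale that starts at zero and has conditionally symmetric increments $d_t$ satisfies $\bE|M_T|\le\gamma\,\bE(\sum_{t\le T}|d_t|^2)^{1/2}$ \citep{Wang1991}.
\end{enumerate}
By (W) and the equivalence of norms, $c_0$ is always finite.

\section{Proofs for Section~\ref{sec:opt}}
\label{app:opt}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
For $\theta\in\bR^n$ and $v\in\bR$, define
$$W(\theta,v)=\sup_M\ \bE\Big[\sigma(\theta+M_T)-c\sqrt{(v+[M]_T)_+}\Big],$$
where the supremum is over dyadic martingales of all lengths. The zero martingale gives a lower bound. The subadditivity of $\sigma$, the inequality $\sqrt{(v+s)_+}\ge\sqrt s-\sqrt{|v|}$ and \eqref{eq:mart} give an upper bound:
$$\sigma(\theta)-c\sqrt{v_+}\le W(\theta,v)\le\sigma(\theta)+c\sqrt{|v|}+C_0.$$
Being a finite supremum, $W$ is convex and Lipschitz in $\theta$ and H\"older continuous in $v$. Moreover,
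\begin{align}
W(\theta+e,v)&\le W(\theta,v)+\sigma(e)&&\text{for all }e,\label{eq:W1}\\
\tfrac12W(\theta+e,v+\|e\|^2)+\tfrac12W(\theta-e,v+\|e\|^2)&\le W(\theta,v)&&\text{for }\|e\|\le1.\label{eq:W2}
\end{align}
The first inequality is again subadditivity. For the second, take a first step $\pm e$ and continue on each branch with a nearly optimal martingale, padding the shorter one with zero steps.

Let $q(z,s)$ be the convolution of the probability density proportional to $e^{-\alpha\|z\|-\alpha|s|}$ with a smooth, compactly supported probability density. All derivatives of $q$ decay exponentially, and
\begin{equation}
\label{eq:ratio}
q(z',s')\le e^{\alpha\|z'-z\|+\alpha|s'-s|}\,q(z,s).
\end{equation}
Let $U$ be the convolution of $W$ with $q$. It is smooth, it is convex in $\theta$, and it inherits \eqref{eq:W1} and \eqref{eq:W2}.

By \eqref{eq:W1}, $\nabla_\theta U\cdot e\le\sigma(e)$ for all $e$, which is (U1). Applying \eqref{eq:W2} to $\delta e$, dividing by $\delta^2$ and letting $\delta\to0$ gives (U2). The second difference $U(\theta+\delta e,v)+U(\theta-\delta e,v)-2U(\theta,v)$ is the convolution of $q$ with a nonnegative function, so it satisfies the ratio bound \eqref{eq:ratio}. Dividing by $\delta^2$ and letting $\delta\to0$ gives (U3). Finally, if $(Z,S)$ has density $q$, then for $v\ge0$
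$$U(\theta,v)\ge\bE\big[\sigma(\theta-Z)-c\sqrt{(v-S)_+}\big]\ge\sigma(\theta)-c\sqrt v-\bE\big[\sigma(Z)+c\sqrt{|S|}\big].\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
For part 1, choose $c'\in(c_0,c)$ and $\eps\in(0,1]$ with $c'(1+\eps)^{3/2}\le c$. Take $U$ from Lemma~\ref{lem:potential} for $c'$, and let $\cH$ be an $\alpha$-net of the unit sphere of $\bR^m$. By convexity and Theorem~\ref{th:ac}, for every filter $h$,
$$\Reg_T\le\sum_{t=1}^Tg_t\cdot x_t+\sigma(-g_{1:T})\le U(0,0)+C_1+c'\sqrt{\bar v}\le c\sqrt{E_T(h)}+C.$$

For part 2, fix a dyadic martingale $M_T$. Present the linear losses with gradients $-\xi_tw_t$, each followed by $k$ zero losses. No window of $m$ rounds contains two of these gradients, so $E_{mT}(h)=\sum_jh_j^2\,[M]_T=[M]_T$. The learner's expected loss is zero, so its expected regret is $\bE\,\sigma(M_T)$. Averaging the assumed bound over the signs gives \eqref{eq:mart}, and hence $c\ge c_0$.

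The formula for $c^\star(a)$ follows by taking $h=(1,-a)/\sqrt{1+|a|^2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:apps}}
\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
We show that $c_0=\gamma$ for the Euclidean unit ball in any dimension. By (W), $c_0\le\gamma$. Conversely, suppose that \eqref{eq:mart} holds with $c$, take $U$ from Lemma~\ref{lem:potential}, and fix a unit vector $e$. By It\^o's formula, (U1) and (U2), the process $U(B_te,t)$ is a supermartingale. Thus
$$\bE|B_\tau|\le c\,\bE\sqrt\tau+C_1+U(0,0)$$
for all bounded stopping times. Brownian scaling removes the additive constant, and Fatou's lemma extends the inequality to all finite stopping times. By (D), $c\ge\gamma$.

Theorem~\ref{th:opt} with $a=(1)$ now gives the constant $\gamma/\sqrt2$ for the ball, and in particular for $[-1,1]$. On the rectangle, the linearized regret is a sum over coordinates, and we apply this result to $x_i/R_i$ and $g_{t,i}/L_i$. The lower bound uses a single coordinate.
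\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
It suffices to treat $[-1,1]$. Let $W(\theta,v)=-\sqrt{2v-\theta^2}$ if $\theta^2\le v$, and $W(\theta,v)=|\theta|-2\sqrt v$ otherwise. Then $W\ge|\theta|-2\sqrt v$. For $v>0$, $W$ is $C^1$ and convex in $\theta$, with $|\partial_\theta W|\le1$.

We check that $\psi(d)=W(\theta+d,v+d^2)$ lies below its tangent at $0$. By symmetry, assume $\theta\ge0$. Where $2\theta d>v-\theta^2$, the function $\psi(d)=\theta+d-2\sqrt{v+d^2}$ is concave. Elsewhere, $\psi(d)=-\sqrt{(\theta-d)^2+2(v-\theta^2)}$. If $\theta^2\le v$, this second piece is concave too. If $\theta^2>v$, it lies to the left of $0$ and has slope at least $1=\psi'(0)$. The claim holds in both cases.

Let $\theta_t=-g_{1:t}$, $v_t=\sum_{s\le t}(g_s-g_{s-1})^2$ and $y_t=\theta_{t-1}-g_{t-1}$, and play $x_t=\partial_\theta W(y_t,v_{t-1})$. The tangent bound and convexity give
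$$W(\theta_t,v_t)\le W(y_t,v_{t-1})-x_t(g_t-g_{t-1})\le W(\theta_{t-1},v_{t-1})-x_tg_t.$$
If $v_{t-1}=0$, all earlier gradients vanish, and the same conclusion holds with $x_t=0$. Summing gives $\Reg_T\le2\sqrt{v_T}$.

For the lower bound we use linear losses, so a randomized learner can be replaced by its mean. Present $g_t=\delta>0$ repeatedly. The bound forces $\sum_t(1+x_t)\le c$, so $x_t\le-1+\eps$ in some round $t\le c/\eps+1$. In that round present $g_t=-1$ instead. The regret against $x=1$ is at least $2-\eps-2\delta t$, and the variation is at most $\delta^2+(1+\delta)^2$. Letting $\delta\to0$ and then $\eps\to0$ gives $c\ge2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eg}]
For part 1, it suffices to show that $c_0=(1+o(1))\sqrt{2\log n}$. Take independent uniform gradients in $\{-1,1\}^n$. By the central limit theorem, $c_0=c^\star(0)$ is at least the expected maximum of $n$ independent standard normal variables, which is $(1-o(1))\sqrt{2\log n}$.

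The upper bound is a standard good-$\lambda$ argument \citep{Burkholder1973}. For a dyadic martingale, put $Y=\max_{0\le t\le T}\max_iM_{t,i}$ and $S_t=\sqrt{[M]_t}$. Note that $S_t$ is predictable. Let
$$\beta=1+\log n,\qquad q=\sqrt{2\log(n\beta^2)},\qquad\delta=\frac{\beta-1}{1+q}.$$
For $y>0$, let $\tau$ be the first time that a coordinate of $M$ exceeds $y$. Keep only the increments with $t>\tau$ and $S_t\le\delta y$. They form a dyadic martingale in which each coordinate has quadratic variation at most $\delta^2y^2$.

On the event $\{Y>\beta y,\ S_T\le\delta y\}$, every coordinate of $M_\tau$ is at most $(1+\delta)y$. So some coordinate of the new martingale exceeds $(\beta-1-\delta)y=q\delta y$. By the exponential maximal inequality and a union bound, this has probability at most $ne^{-q^2/2}=\beta^{-2}$ given the past at $\tau$. Therefore
$$\bP(Y>\beta y)\le\bP(S_T>\delta y)+\beta^{-2}\,\bP(Y>y).$$
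Integrating over $y$ gives $\bE Y\le\frac{\beta^2}{(\beta-1)^2}(1+q)\,\bE S_T$, and the factor is $(1+o(1))\sqrt{2\log n}$.

For part 2, let $U(\theta,v)=\eta^{-1}\log\sum_ie^{\eta\theta_i}-\eta v/2$. Then $e^\top He$ is $\eta$ times the variance of the coordinates of $e$ under the distribution $\nabla_\theta U$, which gives (U2). Moving $\theta$ by $z$ multiplies each probability, and hence each variance, by at most $e^{2\eta\|z\|_\infty}$. So $U$ is $2\eta$-stable.

Apply Theorem~\ref{th:ac} with $m=2$, $\eps=1280\eta$ and the single filter $(1,-1)/\sqrt2$. The algorithm is $\mathrm{EG}(\eta,\frac{1+\eps}2)$, and since $(1+\eps)^3\le1+7\eps$,
$$\Reg_T\le\frac{\log n}\eta+\frac\eta4(1+7\eps)V+8\eta.$$
If $\eta=2\sqrt{(\log n)/V}$, this is $\sqrt{V\log n}+O(\log n)$. Otherwise $V=O(\log n)$, and every term is $O(\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Fix an integer $P\ge2$, let $\omega=2\pi/P$, and let $w\in\{-1,1\}^n$ have sum zero. For $T$ a multiple of $P$, take $g_t=u_tw$ with $u_t=\delta\cos(\omega t)$ for $1\le t\le T$, and $u_0=0$. Then $u_{1:T}=0$ and $|u_{1:t}|\le P\delta$. With $Q=\sum_tu_t^2$, we have
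$$\sum_tu_tu_{1:t-1}=-\frac Q2,\qquad\sum_tu_tu_{t-1}=Q\cos\omega+O(\delta^2),\qquad V_T=2(1-\cos\omega)Q+O(\delta^2).$$
The learner's loss in round $t$ is $-u_t\tanh(\eta(u_{1:t-1}+\lambda u_{t-1}))$. Fix $0<V'<V$ and let $\delta\to0$, with $T=\Theta(\delta^{-2})$ chosen so that $V_T\to V'$. Replacing $\tanh z$ by $z$ changes the total loss by $O(T\delta^4)$. The total therefore tends to
$$\eta V'\,\frac{1-2\lambda\cos\omega}{4(1-\cos\omega)},$$
while every expert has total loss zero.

Now append a long run of the gradient $(-\delta,0,\ldots,0)$. This adds $O(\delta^2)$ to the variation. As $\delta\to0$ and $\delta$ times the length of the run tends to infinity, the added regret against the first expert tends to
$$\int_0^\infty\frac{n-1}{e^{\eta s}+n-1}\,ds=\frac{\log n}\eta.$$
Letting $V'\to V$, the supremum of the regret is at least $\frac{\log n}\eta+\eta V\frac{1-2\lambda\cos\omega}{4(1-\cos\omega)}$. For $\lambda<1/2$, this diverges as $P\to\infty$. For $\lambda\ge1/2$, take $P=2$ to get $\frac{\log n}\eta+\frac{1+2\lambda}8\eta V\ge\sqrt{(\frac12+\lambda)V\log n}$.
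\end{proof}

\section{Proofs for Section~\ref{sec:transform}}
\label{app:transform}

\begin{proof}[Proof of Theorem~\ref{th:tr}]
It suffices to bound the linearized regret on $[-1,1]$. Write $b_t=b_t(g)$. This sequence is nondecreasing, and $|g_t|\le2b_t$.

We first show that $\Phi$ is concave with slopes in $[-1,1]$. Let $F(u)$ be the sum in \eqref{eq:Phi} and $A=F^{1/p}$. Since $|Z^j|\le1$ and $|u|\le2$, each summand lies in $[1,10]$, has first derivative at most $6$ in absolute value, and has second derivative $-2$. Hence $1\le F\le10N$, $|F'|\le6F$ and $F''\le-F/5$. It follows that
$$1\le A\le e^{1/3}<1.4,\qquad|A'|\le\frac{6A}p,\qquad A''\le-\frac A{5p}.$$
For $u\ne-G$, using $\sqrt p\ge45$,
$$\Phi''(u)\le\frac A\eta e^{-\eta|G+u|}\Big(\eta^2+\frac{12\eta}p-\frac1{5p}\Big)=\frac A{\eta p}e^{-\eta|G+u|}\Big(\frac19+\frac4{\sqrt p}-\frac15\Big)\le0.$$
At $u=-G$ the slope jumps by $2(1-A)\le0$. So $\Phi$ is concave. With $s=\mathrm{sign}(G+u)$,
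$$s\,\Phi'(u)=1-Ae^{-\eta|G+u|}\Big(1-\frac{sA'}{\eta A}\Big),\qquad\frac{|A'|}{\eta A}\le\frac{18}{\sqrt p}\le0.4.$$
Thus $s\,\Phi'(u)\in[1-1.4^2,1]\subset[-1,1]$, and every play is feasible.

Consider a round after which $J$ is still nonempty. Then $u=g_t/\beta$ has $|u|\le2$, and concavity gives $ux_t+\Phi(u)\le\Phi(0)$. Removing indices only decreases $F$, so the next value of $\Phi(0)$ is at most $\Phi(u)$. Also, $\Phi(0)\ge|G|$ throughout, and $\Phi(0)\le1.4/\eta=4.2\sqrt p$ at the start of a phase. These rounds of a phase therefore have regret at most $4.2\sqrt p\,\beta=16.8\sqrt p\,b_{t_0}$.

The round $t_1$ that empties $J$ has regret at most $2|g_{t_1}|\le4b_{t_1}$. The same bound covers the first nonzero gradient. By round $t_1$, every transform has moved more than $4b_{t_0}$ from its value at $t_0$, so $b_{t_1}>2b_{t_0}$. Regret is subadditive over intervals, and summing the two geometric series gives $(33.6\sqrt p+8)b_T\le35\sqrt p\,b_T$.
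\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fourier}]
Apply Theorem~\ref{th:tr} with $N=T$ and $e_t^j=e^{2\pi\im jt/T}$. Modulo $2\pi$, every $\omega$ is within $\pi/T$ of a grid frequency. By summation by parts, passing to that frequency multiplies the maximal partial sum by at most $1+\pi$.

For the lower bound, let $K=\lfloor\log_5T\rfloor$. Put independent uniform signs $\xi_j$ in rounds $5^j$, for $j=1,\ldots,K$, and zeros elsewhere. Every learner on $[-1,1]$ has expected regret $\bE|\sum_j\xi_j|\ge\sqrt{K/3}$. We show that, for every choice of signs, some frequency keeps all partial sums below $3$.

The function $Z_j(\omega)=\sum_{l\le j}\xi_le^{\im\omega5^l}$ is Lipschitz with constant $5^{j+1}/4$. Set $\omega_0=0$. Choose $\omega_j$ within $\pi5^{-j}$ of $\omega_{j-1}$ so that $\xi_je^{\im\omega_j5^j}$ points opposite to $Z_{j-1}(\omega_{j-1})$; if that sum is zero, take $\omega_j=\omega_{j-1}$. By induction,
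$$|Z_j(\omega_j)|\le\big||Z_{j-1}(\omega_{j-1})|-1\big|+\pi/4\le2.$$
Since $|\omega_K-\omega_j|\le\pi5^{-j}/4$, we conclude that $|Z_j(\omega_K)|\le2+5\pi/16<3$ for every $j$.
\end{proof}

\end{document}
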